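# Separating the noises of an SDE driven by several Hermite processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a scalar stochastic differential equation driven by several independent non-Gaussian Hermite processes, and ask whether one trajectory on a bounded interval determines the trajectory of each noise. Suppose that the intensities do not vanish or jump, and that noises with equal Hurst index and order never have equal intensity (for odd orders, intensities are taken up to sign). Then one Borel map, which uses no knowledge of the model, returns the number of noises, their indices, orders and intensities, the drift, and every noise term exactly. The intensities may be random. Conversely, if two noises with equal index and order have equal deterministic intensity on some interval, then every guess of either term is almost surely wrong.

**Keywords.** Hermite process, in-fill asymptotics, source separation, multipower variation, Ising model.

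## 1. Introduction

This article concerns the information carried by one trajectory of a stochastic differential equation (SDE) driven by Hermite processes (HPs). An HP is a self-similar process with stationary increments, specified by a Hurst index $H\in(1/2,1)$ and an order $q$. Order one gives fractional Brownian motion and order two the Rosenblatt process. We always assume $q\ge2$.

In-fill inference for HPs rests mostly on variations. The centred quadratic variation, suitably normalized, converges in $L^2(\Omega)$ to a Rosenblatt variable [TV, CTV]. Limit theorems are also known for polynomial functionals [GNNS], modified power variations [ALT], generalized HPs [As1], and the quadratic variation of a sum of two HPs of consecutive orders [CRTT]. For SDEs with additive Rosenblatt noise, a drift parameter can be estimated on a bounded interval [CKM]. Čoupek and Kříž [CK] treat $dY=g(Y)\,dt+f(t)\,dZ^{H,q}$. They estimate $H$ and $|f|$, and they estimate $q$ when $f$ is a known constant, or an unknown constant with no drift.

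We ask instead whether several superposed noises can themselves be recovered. Consider
$$dY_t=g(Y_t)\,dt+\sum_{j=1}^d f_j(t)\,dZ^j_t,\qquad t\in[0,1],\tag{1.1}$$
with independent HPs $Z^j$. Does the scalar path $Y$ determine each term $X^j=\int_0^\bullet f_j\,dZ^j$? For fractional Brownian motions with a common index and constant intensities, it clearly does not.

The question is suggested by [CK, Theorem 3.2]. For Rosenblatt noise, the error of the quadratic variation of $\int f\,dZ$ converges to a multiple of $\int f^2\,dZ$, which is the same noise with a different weight. So $\sigma_1Z^1+\sigma_2Z^2$ should reveal $\sigma_1^2Z^1+\sigma_2^2Z^2$, a second linear equation.

Call two noises *tied* at time $t$ if they have the same index, the same order and the same non-zero intensity at $t$, up to sign for odd order. We prove the following.

- The indices, orders, intensities and drift are Borel functions of $Y$ that do not depend on the model (Theorem 4.2). The intensities may be random, so multiplicative noise is covered. For $d=1$ this identifies $q$ with unknown intensity and drift, a case left open in [CK, Appendix A].
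- Noises that are not tied can be separated exactly (Corollary 4.3).
- For deterministic intensities, a tie on any interval makes separation impossible, even up to countably many candidates (Theorem 5.1). For piecewise analytic intensities this gives a necessary and sufficient condition (Corollary 5.2).
- For correlated noises with constant intensities, the criterion is invariance under a symmetry group (Theorem A.1).

We know of no earlier pathwise separation result for HPs. We do not decide the case of ties on a nowhere dense set of positive measure, and we make no claims about optimal rates.

The positive results use the diagram expansion of [CTV, GNNS]. We make it pathwise and allow random weights, and we show that its terms can be told apart even when they have the same order of magnitude. The negative result uses the fact that the signs of a lattice free field, given its modulus, form an Ising model. This fact underlies the sign-cluster decompositions in [LW, ALS]. Here it is used to exchange two noises inside an interval while leaving them unchanged outside.

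### Organization of the article

Section 2 introduces the model. Section 3 expands its multipower variations. Section 4 proves the separation results and Section 5 their converse. Appendix A treats correlated noises, and Appendix B contains two elementary lemmas.

### Conventions

- We write $A_{s,t}=A_t-A_s$.
- The index $n$ runs through the powers of two, and $\varepsilon>0$ is arbitrarily small.
- Constants implied by $\lesssim$ and $O(\cdot)$ do not depend on $n$ or on summation indices. In pathwise estimates they may be random.

## 2. Preliminaries

### 2.1. Hermite processes as Wick powers

Fix $H_j\in(1/2,1)$ and integers $q_j\ge2$, and put
$$\beta_j=1-H_j,\qquad \alpha_j=2\beta_j/q_j .$$
Let $K_\alpha(u,x)=c_\alpha(u/x)^{(1-\alpha)/2}(u-x)_+^{-(1+\alpha)/2}$, with $c_\alpha$ chosen so that $\int K_\alpha(u,x)K_\alpha(v,x)\,dx=|u-v|^{-\alpha}$; see [CK, Section 2]. For independent Wiener processes $W^j$, the formal integrals $\xi_j(u)=\int K_{\alpha_j}(u,x)\,dW^j_x$ are independent Gaussian noises with covariances $|u-v|^{-\alpha_j}$.

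For a finite signed measure $\nu$ on $[0,1]^r$, we write
$$\int{:}\xi_{j_1}(u_1)\cdots\xi_{j_r}(u_r){:}\,\nu(du)$$
for the multiple Wiener–Itô integral of $\int\bigotimes_pK_{\alpha_{j_p}}(u_p,\cdot)\,\nu(du)$, with the $p$-th variable integrated against $W^{j_p}$. The covariance of two such integrals is
$$\sum_\pi\iint\prod_p|u_p-v_{\pi(p)}|^{-\alpha_{j_p}}\,\nu(du)\,\nu'(dv),\tag{2.1}$$
where $\pi$ runs over the permutations with $j_{\pi(p)}=j_p$. All integrals below converge by the following observation.

**(I)** A product of factors $|u_k-u_l+c|^{-a}$, with $k\ne l$ and $a\ge0$, is integrable over the unit cube if the exponents $a$ attached to each variable add up to less than one.

To see this, integrate out one variable at a time using Hölder's inequality.

If $\theta=\frac12\sum_p\alpha_{j_p}<\frac12$, then $\int_0^t{:}\xi_{j_1}(s)\cdots\xi_{j_r}(s){:}\,ds$ is Hölder continuous of every order below $1-\theta$, by hypercontractivity and Kolmogorov's criterion. We put
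$$B^j_t=\int_0^t\xi_j(s)\,ds,\qquad Z^j_t=\int_0^t{:}\xi_j(s)^{q_j}{:}\,ds .$$
Up to constant factors, $B^j$ is a fractional Brownian motion of index $1-\alpha_j/2$, and $Z^j$ is the HP of *type* $(H_j,q_j)$. The latter factor depends only on the type, and we absorb it into the intensity.

The HP is a local functional of the fractional Brownian motion. Dropping the index $j$, let
$$\Pi_N(B)=\frac tN\sum_{i<N}{:}\Big(\frac Nt B_{it/N,(i+1)t/N}\Big)^q{:}\,.$$
Averaging $|u-v|^{-\alpha}$ over cells containing $u$ or $v$ increases it by at most a constant factor. Since $q\alpha<1$, dominated convergence in (2.1) gives $\Pi_N(B)\to Z_t$ in $L^2(\Omega)$. The same holds on every subinterval. Hence there is one Borel functional $\phi$ on $C([0,1])$ such that, for all $s$ and $\delta$,
$$\delta^{-H}Z_{s,s+\delta}=\phi\big(\delta^{\alpha/2-1}B_{s,s+\delta\bullet}\big)\quad\text{a.s.}\tag{2.2}$$

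### 2.2. The model

We consider
$$Y_t=Y_0+\int_0^tb_s\,ds+X_t,\qquad X=\sum_{j=1}^dX^j,\qquad X^j_t=\int_0^tf_j\,dZ^j .\tag{2.3}$$
The process $b$ has bounded measurable paths. The process $f_j$ has right-continuous, piecewise $\gamma_j$-Hölder paths, where $\beta_j<\gamma_j<1/2$. Both may depend on the noises in an arbitrary way.

The integrals are Young integrals. We recall from [Y] that if $F\in C^\gamma$, $Z\in C^{\gamma'}$ and $\gamma+\gamma'>1$, then
$$\Big|\int_s^tF\,dZ-F_sZ_{s,t}\Big|\lesssim\|F\|_{C^\gamma}\|Z\|_{C^{\gamma'}}|t-s|^{\gamma+\gamma'}.\tag{2.4}$$
For deterministic $f_j$ they agree with the Wiener integrals of [CK]. The model includes (1.1) with locally bounded Borel $g$. It also includes Young solutions with $f_j(t)=\sigma_j(t,Y_t)$ and locally Lipschitz $\sigma_j$.

Noise $j$ is *active* if $f_j$ does not vanish identically on $[0,1)$. Its *level* is
$$\lambda_j=f_j\ \text{ if $q_j$ is even},\qquad\lambda_j=|f_j|\ \text{ if $q_j$ is odd}.$$
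The absolute value is needed because $Z^j$ is symmetric for odd $q_j$. Two noises are *tied at $t$* if they have the same type and the same non-zero level at $t$. We write $j\in\tau$ if noise $j$ has type $\tau$.

A quantity is *observable* if it equals $\Psi(Y)$ almost surely, for a Borel map $\Psi$ on $C([0,1])$ that is the same for all models (2.3). Thus $\Psi$ may not use $d$, the types, the $f_j$ or $b$.

## 3. Multipower variations of the mixture

Let $\mathcal D$ be the countable set of rational-valued dyadic step functions on $[0,1)$ with integral zero. For $y\in C([0,1])$ and $\psi=(\psi_1,\dots,\psi_m)\in\mathcal D^m$, put
$$\Delta^n_i(\psi_l,y)=n\int_{i/n}^{(i+1)/n}\psi_l(ns-i)\,dy_s,\qquad V_n(\psi,y)_t=\frac1n\sum_{i<\lfloor nt\rfloor}\prod_{l=1}^m\Delta_i^n(\psi_l,y).$$
These statistics use finitely many values of $y$.

Let $\mathcal A_m$ be the set of symmetric non-negative $m\times m$ arrays with zero diagonal and all row sums below one. Let $\mathcal A_m^+$ consist of those without a zero row. For $a\in\mathcal A_m$, write
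$$|a|=\sum_{k<l}a_{kl},\qquad\mu_a(u)=\prod_{k<l}|u_k-u_l|^{-a_{kl}},\qquad\langle\mu_a,\psi\rangle=\int_{[0,1]^m}\mu_a(u)\prod_l\psi_l(u_l)\,du .$$
Note that $\langle\mu_a,\psi\rangle=0$ if $a\notin\mathcal A^+_m$.

A *diagram* $\Gamma$ is a loopless multigraph on $\{1,\dots,m\}$ with edge multiplicities $e_{kl}$, together with colours $j_1,\dots,j_m\in\{1,\dots,d\}$. Edges may only join vertices of equal colour, and we require $r_l:=q_{j_l}-\sum_ke_{kl}\ge0$. Put
$$a(\Gamma)_{kl}=\alpha_{j_l}e_{kl},\qquad\theta_\Gamma=\frac12\sum_lr_l\alpha_{j_l},\qquad F^\Gamma=\prod_lf_{j_l},\qquad c_\Gamma=\prod_l\frac{q_{j_l}!}{r_l!}\prod_{k<l}\frac1{e_{kl}!}.$$
Then
$$|a(\Gamma)|+\theta_\Gamma=\sum_l\beta_{j_l}.\tag{3.1}$$
If $\theta_\Gamma<1/2$, let $Z^\Gamma_t=\int_0^t{:}\prod_l\xi_{j_l}(s)^{r_l}{:}\,ds$. This equals $t$ when $\theta_\Gamma=0$.

### 3.1. Asymptotic expansion

Let $\beta$ be the largest $\beta_j$ among the active noises, with $\beta=0$ if there are none.

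**Theorem 3.1.** *Almost surely on $\{\beta>0\}$, for all $m\ge2$, $\psi\in\mathcal D^m$ and $t\in[0,1]$,*
$$V_n(\psi,Y)_t=\sum_{a\in\mathcal A_m^+,\ |a|\ge(m-1)\beta}n^{|a|}\langle\mu_a,\psi\rangle\,U^a_t+o\big(n^{(m-1)\beta}\big),\tag{3.2}$$
*where*
$$U^a_t=\sum_{\Gamma:\,a(\Gamma)=a}c_\Gamma\int_0^tF^\Gamma\,dZ^\Gamma$$
*and only diagrams with active colours are counted.*

Only finitely many $U^a$ are non-zero. The integrals exist because, by (3.1), $|a(\Gamma)|\ge(m-1)\beta$ implies $\theta_\Gamma\le\beta_{j_l}<\gamma_{j_l}$ for every $l$.

*Proof. Step 1: estimates for the noises.* The product formula [GNNS, Lemma 4], applied to each colour, gives
$$\prod_l\Delta^n_i(\psi_l,Z^{j_l})=\sum_\Gamma c_\Gamma\,n^{|a|+\theta}\,T^n_i,\tag{3.3}$$
$$T^n_i=n^{-\theta}\int_{[0,1]^m}\mu_a(u)\prod_l\psi_l(u_l)\;{:}\prod_l\xi_{j_l}\Big(\frac{i+u_l}n\Big)^{r_l}{:}\,du .$$
The sum is over diagrams with the given colours, and we suppress $\Gamma$ in $a$, $\theta$ and $T$. If $\theta<1/2$, put
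$$R^n_i=T^n_i-\langle\mu_a,\psi\rangle\,n^{1-\theta}Z^\Gamma_{i/n,(i+1)/n}.$$
This vanishes when $\theta=0$.

For $\theta>0$, both variables have the form $n^{-\theta}\int{:}\prod_p\xi_{j(p)}((i+x_p)/n){:}\,\nu(dx)$. The finite signed measure $\nu$ does not depend on $i$ or $n$, and for $R$ its total mass is zero. By (2.1), the covariance of the terms with indices $i$ and $i'$ is
$$\sum_\pi\iint\prod_p|i-i'+x_p-y_{\pi(p)}|^{-\alpha_{j(p)}}\,\nu(dx)\,\nu(dy).$$
It is finite by (I), since each integration variable carries total exponent $2\beta_{j_l}$ or, for $Z^\Gamma$, $2\theta$. For $|i-i'|\ge2$ the integrand is $|i-i'|^{-2\theta}(1+O(|i-i'|^{-1}))$. Hence
$$|\mathsf E\,T^n_iT^n_{i'}|\lesssim(1+|i-i'|)^{-2\theta},\qquad|\mathsf E\,R^n_iR^n_{i'}|\lesssim(1+|i-i'|)^{-1-2\theta}.$$
There are at most $n^2$ integer intervals $I\subset\{0,\dots,n-1\}$. Hypercontractivity and the Borel–Cantelli lemma therefore give, almost surely and for all $n$ and $I$,
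$$\Big|\sum_{i\in I}T^n_i\Big|\lesssim n^\varepsilon(\#I)^{1-\min(\theta,1/2)},\qquad\Big|\sum_{i\in I}R^n_i\Big|\lesssim n^\varepsilon(\#I)^{1/2}.\tag{3.4}$$

Fix an outcome for which (3.4) holds for all $\Gamma$ and $\psi$, and all $Z^\Gamma$ have their Hölder regularity. The rest of the proof is deterministic. Discard the inactive noises and put $\kappa=\min_j(\gamma_j-\beta_j)>0$. Call a term *negligible* if it is $O(n^{(m-1)\beta-\kappa+\varepsilon})$.

*Step 2: freezing the intensities.* Both $\Delta^n_i(\psi_l,Z^j)$ and $\Delta_i^n(\psi_l,X^j)$ are $O(n^{\beta_j+\varepsilon})$. By (2.4),
$$\Delta^n_i(\psi_l,X^j)=f_j(i/n)\,\Delta^n_i(\psi_l,Z^j)+O(n^{\beta_j-\gamma_j+\varepsilon}),$$
except on the boundedly many cells that meet a discontinuity. These cells contribute $O(n^{m\beta-1+\varepsilon})$, which is negligible. So, up to a negligible term,
$$V_n(\psi,X)_t=\sum_\Gamma c_\Gamma\,n^{|a|+\theta}\cdot\frac1n\sum_{i<\lfloor nt\rfloor}F^\Gamma_{i/n}T^n_i .$$

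*Step 3: one diagram.* Fix $\Gamma$ and let $\gamma=\min_l\gamma_{j_l}$. By (3.1), any term that is $O(n^{|a|+\theta-\gamma+\varepsilon})$ is negligible. We use (3.4) and apply Lemma B.1 on each interval where $F^\Gamma$ is $\gamma$-Hölder.

If $\theta\ge\gamma$, this shows that the whole contribution of $\Gamma$ is negligible. If $\theta<\gamma$, it shows that the part coming from $R^n_i$ is negligible. By (2.4), the remaining part is
$$c_\Gamma n^{|a|}\langle\mu_a,\psi\rangle\sum_{i<\lfloor nt\rfloor}F^\Gamma_{i/n}Z^\Gamma_{i/n,(i+1)/n}=c_\Gamma n^{|a|}\langle\mu_a,\psi\rangle\Big(\int_0^tF^\Gamma dZ^\Gamma+O(n^{\theta-\gamma+\varepsilon})\Big).$$
The error is again negligible, and the main term is $o(n^{(m-1)\beta})$ when $|a|<(m-1)\beta$. This proves (3.2) with $X$ in place of $Y$.

*Step 4: the drift.* Since $|a(\Gamma)|\le m\beta$, the expansion for $X$ with $m=2p$ gives
$$\frac1n\sum_i\Delta^n_i(\psi_l,X)^{2p}\lesssim n^{2p\beta}\qquad\text{for every integer }p\ge1 .$$
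Let $D_{i,l}=\Delta^n_i(\psi_l,\int_0^\bullet b)$, and let $b^n$ be the step function of cell averages of $b$. The $D_{i,l}$ are bounded. As $\psi_l$ has integral zero,
$$\frac1n\sum_iD_{i,l}^2\lesssim\|b-b^n\|_{L^2}^2\to0 .$$
Each term of $V_n(\psi,Y)-V_n(\psi,X)$ has at least one factor $D_{i,l}$ and at most $m-1$ factors $\Delta^n_i(\psi_l,X)$. By Hölder's inequality it is $o(n^{(m-1)\beta})$. ∎

### 3.2. Identification of the coefficients

Many arrays $a$ produce the same power of $n$. They are distinguished by their dependence on $\psi$.

**Lemma 3.2.** *The functions $\psi\mapsto\langle\mu_a,\psi\rangle$ on $\mathcal D^m$, for $a\in\mathcal A^+_m$, are linearly independent.*

*Proof.* Suppose that a finite sum $\mu=\sum c_a\mu_a$ annihilates $\mathcal D^m$. By uniform approximation it annihilates $\chi_1'\otimes\dots\otimes\chi_m'$ for all $\chi_l\in C_c^\infty(0,1)$. Hence $\partial_1\cdots\partial_m\mu=0$ on $\{0<u_1<\dots<u_m<1\}$.

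The function $\mu$ extends holomorphically from this set to the tube $\{\operatorname{Re}u_1<\dots<\operatorname{Re}u_m\}$, where the identity persists. No array has a zero row, so $\mu$ and all its derivatives tend to zero as any one $\operatorname{Im}u_l\to\infty$. Thus $\partial_2\cdots\partial_m\mu$, which does not depend on $u_1$, is zero. Repeating the argument gives $\mu=0$.

It remains to show that the $\mu_a$, $a\in\mathcal A_m$, are linearly independent on the tube. Fix real $u_1<\dots<u_{m-1}$. Analytic continuation around $u_k$ multiplies $z\mapsto\prod_{l<m}(z-u_l)^{-a_{lm}}$ by $e^{-2\pi\mathrm ia_{km}}$. The exponents lie in $[0,1)$, so different last columns give different systems of multipliers, and hence linearly independent functions of $z$. Grouping the arrays by their last column reduces the claim from $m$ to $m-1$. ∎

We use the Lusin–Souslin theorem [K, §15.A]: an injective Borel map between standard Borel spaces has a Borel image and a Borel inverse.

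**Proposition 3.3.** *The number $\beta$ is observable. So are the coefficients $U^a_t$ in (3.2), through a map that is jointly Borel in the path, $a$ and $t$.*

*Proof.* Take $m=2$ and $\psi=(\chi,\chi)$ with $\chi\ne0$. If $\beta>0$, the leading array has $a_{12}=2\beta$. For it, $\langle\mu_a,\psi\rangle>0$ by strict positive definiteness, and $U^a_1=\sum_{\beta_j=\beta}q_j!\int_0^1f_j^2>0$. If $\beta=0$, then $V_n$ is bounded. In both cases
$$\beta=\lim_n\frac{\log(1+V_n(\psi,Y)_1)}{2\log n}.$$

Now consider all $(y,t,\varrho,U)$ such that $U$ is a finitely supported function on $\{a\in\mathcal A_m^+:|a|\ge\varrho\}$ and
$$V_n(\psi,y)_t=\sum_an^{|a|}\langle\mu_a,\psi\rangle U(a)+o(n^\varrho)\qquad\text{for all }\psi\in\mathcal D^m .$$
These quadruples form a Borel set. For given $(y,t,\varrho)$ there is at most one $U$: otherwise the terms with the largest $|a|$ in the difference would contradict Lemma 3.2. Hence $U$ is a Borel function of $(y,t,\varrho)$. Take $\varrho=(m-1)\beta$. ∎

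## 4. Separation of noises with distinct intensities

We first construct graphs that only one type of noise can produce.

**Lemma 4.1.** *Let $p\ge2$, $m\ge4$ and $r\in\{0,p\}$, with $mp-r$ even. There is a connected loopless multigraph with $m$ vertices, $(mp-r)/2$ edges and maximal degree exactly $p$, in which some pair of vertices is joined by exactly one edge.*

*Proof.* For even $m$, start with two vertices joined by $p-r/2$ edges. For odd $m$, start with three vertices and spread $e=(3p-r)/2\ge2$ edges as evenly as possible over the three pairs. The degrees are then at most $\lceil2e/3\rceil\le p$. Both starting graphs are connected.

Replace one edge by a path through two new vertices, with multiplicities $1,p-1,1$. This adds $p$ edges, preserves the old degrees, and creates two vertices of degree $p$. Repeat until there are $m$ vertices. ∎

Call $h:\mathbb R\to\mathbb R$ *admissible* for the type $(H,q)$ if it is Lipschitz, $h(0)=0$, and $h$ is odd when $q$ is odd.

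**Theorem 4.2.** *The following are observable:*

1. *the set of types of the active noises;*
2. *for each type $\tau$ and each $t<1$, the non-zero levels $\lambda_j(t)$, $j\in\tau$, as an unordered list with multiplicities;*
3. *for each type $\tau$ and each admissible $h$, the process $S^\tau(h)=\sum_{j\in\tau}\int_0^\bullet h(f_j)\,dZ^j$;*
4. *the drift $\int_0^\bullet b_s\,ds$.*

*Proof.* Assume $\beta>0$. Let $q$ be the largest order among the active noises with $\beta_j=\beta$, and let $\tau=(1-\beta,q)$.

*Step 1: isolating $\tau$.* Take a graph from Lemma 4.1 with parameters $(p,m,r)$ and multiplicities $e_{kl}$. Put $a_{kl}=2\beta e_{kl}/p$. Then $a\in\mathcal A_m^+$ and $|a|=(m-r/p)\beta\ge(m-1)\beta$, so $U^a$ is observable.

Let $\Gamma$ have active colours and $a(\Gamma)=a$. By connectedness it has a single colour $j$. The vertex of degree $p$ gives $2\beta\le q_j\alpha_j=2\beta_j$, so $\beta_j=\beta$. The single edge shows that $2\beta/p$ is an integer multiple of $\alpha_j=2\beta/q_j$, so $p$ divides $q_j$.

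Consequently $U^a=0$ if $p>q$. If $p=q$, then exactly the active colours $j\in\tau$ contribute, each with the chosen graph. In that case $U^a_t$ is a known positive multiple of
$$\sum_{j\in\tau}\int_0^tf_j^m\,ds\quad(r=0),\qquad\qquad\sum_{j\in\tau}\int_0^tf_j^m\,dZ^j\quad(r=q).\tag{4.1}$$
Taking $m=4$ and $r=0$, we find that $q$ is the largest $p$ with $U^a_1\ne0$. So $\tau$ and the processes (4.1) are observable. For even $q$, every $m\ge4$ is available. For odd $q$, we have the even $m\ge4$ in the first expression and the odd $m\ge5$ in the second.

*Step 2: the levels.* The right derivative of the first expression is $\sum_{j\in\tau}\lambda_j(t)^m$. By the Vandermonde determinant, these power sums determine the non-zero levels with their multiplicities. The dependence is Borel by the Lusin–Souslin theorem.

*Step 3: general weights.* By (4.1), $S^\tau(P)$ is observable for every polynomial $P$ divisible by $x^5$, provided that $P$ is odd when $q$ is odd.

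Let $h$ be admissible. It is a uniform limit of admissible $C^1$ functions $\tilde h$ that vanish near zero and have no larger Lipschitz constant. Approximate $\tilde h'(x)/x^4$ uniformly on $[-N,N]$ by a polynomial, chosen even if $q$ is odd. Multiply by $x^4$ and integrate from zero. This yields polynomials $P_N$ of the above kind with
$$\sup_{[-N,N]}|P_N-h|\to0,\qquad\sup_N\sup_{[-N,N]}|P_N'|<\infty .$$
Then $P_N(f_j)\to h(f_j)$ uniformly, with bounded $\gamma_j$-Hölder norms on each piece. The convergence therefore holds in $C^{\gamma'}$ on each piece for $\beta_j<\gamma'<\gamma_j$. By (2.4), $S^\tau(P_N)\to S^\tau(h)$ uniformly.

*Step 4: iteration.* Taking $h(x)=x$ shows that $\sum_{j\in\tau}X^j$ is observable. Subtracting it from $Y$ gives a model (2.3) with one active type fewer, to which we apply the same maps. We stop when the observed value of $\beta$ is zero, which happens after at most $d$ rounds. What remains is $Y_0+\int_0^\bullet b$. ∎

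**Corollary 4.3.**

1. *Within the class of models whose intensities are continuous, nowhere zero and never tied on $[0,1]$, the number $d$ and the unordered family of quadruples $(H_j,q_j,\lambda_j,X^j)$ are observable.*
2. *Suppose that the intensities are deterministic and that noise $j$ is tied only on a Lebesgue null set of times. Then $X^j$ is almost surely a Borel function of $Y$. This function may depend on the types and intensities, but not on $b$.*

*Proof.* Let $j\in\tau$. Suppose that at time $t$ all intensities are continuous, $f_j(t)\ne0$, and noise $j$ is not tied. Then there is an admissible $h$ such that, on an interval around $t$,
$$h(f_j)=f_j,\qquad h(f_{j'})=0\quad\text{for all other }j'\in\tau .$$
On that interval $X^j$ and $S^\tau(h)$ have the same increments. We may take $h$ piecewise linear with rational nodes and values. Whether a given $h$ works depends only on the levels.

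In case 1, the levels of each type never meet, so sorting the lists from Theorem 4.2 recovers them as functions of time. By compactness, some finite rational partition of $[0,1]$ admits a working $h$ on each piece. Choose the first such partition and functions in a fixed enumeration, and add up the increments.

In case 2, the times $t\in(0,1)$ described above form an open set $O$, and $f_j=0$ almost everywhere outside $O$. Exhaust $O$ by finite unions $O_N$ of compact intervals. Each process $\int_0^\bullet\mathbf 1_{O_N}f_j\,dZ^j$ is a Borel function of $Y$. By [CK, Proposition 2.1], these converge to $X^j$ in $L^2(\Omega)$ at each time. ∎

**Remark 4.4.** If the active types are known, only finitely many known arrays occur in (3.2). By Lemma 3.2, a fixed linear combination of the $V_n(\psi,Y)_t$, divided by $n^{|a|}$, then converges almost surely to $U^a_t$. So the quantities (4.1) have explicit strongly consistent estimators from discrete observations.

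## 5. Non-separation of tied noises

In this section the intensities are deterministic.

**Theorem 5.1.** *Suppose that noises $1$ and $2$ are tied at every point of some non-degenerate interval. Then*
$$\mathsf P\big(\Phi(X)=X^1\big)=0\qquad\text{for every Borel map }\Phi:C([0,1])\to C([0,1]).$$

In particular, $X$ does not determine the unordered pair $\{X^1,X^2\}$. The obstruction is therefore more than an ambiguity of labels.

**Corollary 5.2.** *Let $Y$ solve (1.1) with deterministic $Y_0$ and locally Lipschitz $g$. Suppose that the $f_j$ are piecewise analytic, up to the endpoints of the pieces. Then $X^j$ is almost surely a Borel function of $Y$ if and only if noise $j$ is tied at only finitely many times.*

*Proof.* The set of times at which noise $j$ is tied is finite or contains an interval. In the first case apply Corollary 4.3. In the second, apply Theorem 5.1, noting that $Y$ is a Borel function of $X$ by uniqueness for ordinary differential equations. ∎

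For example, if $Z^1$ and $Z^2$ are independent Rosenblatt processes with the same index, then $Z^1$ is determined by $Z^1-Z^2$ and by $Z^1+2Z^2$. It is not determined by $Z^1+Z^2$, even up to countably many choices.

### 5.1. Reflecting a Gaussian vector

**Lemma 5.3.** *Let $A$ be a positive definite matrix indexed by a finite set $\Lambda$, with non-positive off-diagonal entries. Let $\rho\in\mathbb R^\Lambda$ and $\bar\rho_x=|\rho_x|$. There is a coupling $(w,\tilde w)$ of two vectors with law $N(A^{-1}\rho,A^{-1})$, measurable in $\rho$, such that*
$$|\tilde w_x|=|w_x|,\qquad\mathsf E|w_x+\tilde w_x|\le2(A^{-1}\bar\rho)_x\qquad\text{for all }x\in\Lambda .$$

*Proof.* Write $w_x=v_xs_x$ with $v_x=|w_x|$. Given $v$, the signs $s$ follow the ferromagnetic Ising law with weights
$$\exp\Big(\sum_{\{x,y\}}K_{xy}s_xs_y+\sum_x\rho_xv_xs_x\Big),\qquad K_{xy}=-A_{xy}v_xv_y\ge0 .$$
Denote its partition function by $\mathcal Z_\rho(v)$ and its expectation by $\langle\cdot\rangle_\rho$. The density $\pi_\rho$ of $v$ is proportional to $e^{-\sum A_{xx}v_x^2/2}\mathcal Z_\rho(v)$.

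*Step 1: the coupling.* Given $v$, run the heat-bath dynamics for the four fields $\bar\rho,\rho,-\rho,-\bar\rho$ with common updates. The joint chain can reach the all-plus state from every state. It therefore has a unique stationary law, which depends measurably on $(v,\rho)$. Let $(s^+,s,s',s^-)$ have this law. By monotonicity, $s$ and $s'$ both lie between $s^-$ and $s^+$.

Put $w_x=v_xs_x$ and $\tilde w_x=-v_xs'_x$. Both vectors have the required law, and
$$\mathsf E|w_x+\tilde w_x|\le\mathsf E\,v_x(s^+_x-s^-_x)=2\int M_x\,\pi_\rho,\qquad M_x(v):=v_x\langle s_x\rangle_{\bar\rho}.$$
Since $\int M_x\,\pi_{\bar\rho}=(A^{-1}\bar\rho)_x$, it suffices to show that $\int M_x\,\pi_\rho\le\int M_x\,\pi_{\bar\rho}$.

*Step 2: the comparison.* Write $s_E=\prod_{x\in E}s_x$. The Griffiths inequalities [G] state that, for non-negative couplings and fields, the variables $s_E$ have non-negative means and covariances. They imply $|\langle s_E\rangle_\rho|\le\langle s_E\rangle_{\bar\rho}$, because Ginibre's duplication of variables expresses $\mathcal Z_{\bar\rho}\mathcal Z_\rho(\langle s_E\rangle_{\bar\rho}\pm\langle s_E\rangle_\rho)$ as
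$$\sum_{\epsilon\in\{\pm1\}^\Lambda}(1\pm\epsilon_E)\sum_ss_E\exp\Big(\sum K_{xy}(1+\epsilon_x\epsilon_y)s_xs_y+\sum(\bar\rho_x+\epsilon_x\rho_x)v_xs_x\Big)\ge0 .$$
Now
$$\partial_{v_x}\log\mathcal Z_\rho=-\sum_{y\ne x}A_{xy}v_y\langle s_xs_y\rangle_\rho+\rho_x\langle s_x\rangle_\rho .$$
Hence $\pi_\rho/\pi_{\bar\rho}$ is non-increasing in each coordinate. By the covariance inequality, $M_x$ is non-decreasing and $\partial_{v_x}\partial_{v_y}\log\pi_{\bar\rho}\ge0$ for $x\ne y$.

Under a density with this last property, a non-decreasing and a non-increasing function have non-positive covariance. This is the continuous FKG inequality [KR]. Applied to $M_x$ and $\pi_\rho/\pi_{\bar\rho}$, it gives the required comparison. ∎

### 5.2. Exchanging two noises on an interval

**Proposition 5.4.** *Let noises $1$ and $2$ have the same type, and let $J=[t_0,t_1]\subset[0,1]$. There is a coupling of $(B^1,B^2)$ with a pair $(\tilde B^1,\tilde B^2)$ of the same law such that:*

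1. *$\tilde B^k$ and $B^k$ have the same increments on $[0,t_0]$ and on $[t_1,1]$, for $k=1,2$;*
2. *the total variation of $\tilde B^1-B^2$ on $J$ has finite expectation;*
3. *the corresponding HPs satisfy $\tilde Z^1+\tilde Z^2=Z^1+Z^2$.*

*Proof.* Write $\alpha$ and $q$ for the common parameters.

*Step 1: a lattice noise.* By [Ho, Theorem 1], the Fourier coefficients $c_x$ of a suitable multiple of $|1-e^{\mathrm i\omega}|^{\alpha-1}$ are positive and satisfy $c_x\sim|x|^{-\alpha}$. The Fourier coefficients $\ell_x$ of the reciprocal function satisfy $0<-\ell_x\lesssim|x|^{\alpha-2}$ for $x\ne0$. We have $\ell*c=\delta_0$.

Let $(\eta_x)_{x\in\mathbb Z}$ be a centred Gaussian sequence with covariance $c_{x-y}$. Put
$$\Lambda=\{x:[x/n,(x+1)/n]\subset J\},\qquad A=(\ell_{x-y})_{x,y\in\Lambda},\qquad\rho_x=-\sum_{y\notin\Lambda}\ell_{x-y}\eta_y .$$
The matrix $A$ is positive definite with non-positive off-diagonal entries, so $A^{-1}$ has non-negative entries.

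The vector $A\eta_\Lambda-\rho=(\ell*\eta)_\Lambda$ has covariance $A$ and is independent of $\eta_{\Lambda^c}$. So, given $\eta_{\Lambda^c}$, the law of $\eta_\Lambda$ is $N(A^{-1}\rho,A^{-1})$. Its covariance with $\eta_\Lambda$ is the identity, which gives
$$(c_{x-y})_{x,y\in\Lambda}=A^{-1}+A^{-1}\mathsf E[\rho\,\eta_\Lambda^{\top}].$$
The last matrix has non-negative entries. Hence $A^{-1}_{xy}\le c_{x-y}$, and the column sums of $A^{-1}$ are $O(n^{1-\alpha})$.

The part of $\rho_x$ with $L\le|x-y|<2L$ has $L^2(\Omega)$-norm $O(L^{\alpha-2}L^{1-\alpha/2})$. Summing over dyadic $L$ gives $\mathsf E|\rho_x|\lesssim\operatorname{dist}(x,\Lambda^c)^{\alpha/2-1}$, and so $\sum_{x\in\Lambda}\mathsf E|\rho_x|\lesssim n^{\alpha/2}$.

Apply Lemma 5.3 conditionally on $\eta_{\Lambda^c}$. We obtain a copy $\tilde\eta$ of $\eta$ that equals $\eta$ outside $\Lambda$, satisfies $|\tilde\eta_x|=|\eta_x|$ everywhere, and obeys
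$$\sum_{x\in\Lambda}\mathsf E|\eta_x+\tilde\eta_x|\lesssim n^{1-\alpha/2}.\tag{5.1}$$

*Step 2: the exchange.* Let $\zeta$ be a further copy of $\eta$, independent of $(\eta,\tilde\eta)$. Put
$$\eta^1=\frac{\zeta+\eta}{\sqrt2},\qquad\eta^2=\frac{\zeta-\eta}{\sqrt2},$$
$$B^{k,n}_t=n^{\alpha/2}\int_0^t\eta^k_{\lfloor ns\rfloor}\,ds,\qquad Z^{k,n}_t=n^{q\alpha/2}\int_0^t{:}(\eta^k_{\lfloor ns\rfloor})^q{:}\,ds .$$
Define the objects with tildes in the same way from $\zeta$ and $\tilde\eta$. At each site, $(\tilde\eta^1_x,\tilde\eta^2_x)$ is a permutation of $(\eta^1_x,\eta^2_x)$. Therefore
$$\tilde Z^{1,n}+\tilde Z^{2,n}=Z^{1,n}+Z^{2,n}.\tag{5.2}$$
Moreover $\tilde\eta^1-\eta^2=(\tilde\eta+\eta)/\sqrt2$. By (5.1), the expected total variation of $\tilde B^{1,n}-B^{2,n}$ on $J$ is bounded in $n$.

*Step 3: the limit.* The covariance $n^\alpha c_{\lfloor ns\rfloor-\lfloor ns'\rfloor}$ converges to $|s-s'|^{-\alpha}$ and is bounded by a multiple of it. So $(B^{1,n},B^{2,n})$ and $(\tilde B^{1,n},\tilde B^{2,n})$ each converge in law to $(B^1,B^2)$, with tightness given by Kolmogorov's criterion. Take a subsequential limit of their joint law. Property 1 is immediate, and property 2 follows from lower semicontinuity of the total variation.

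For property 3, fix $t$ and regard $\Pi_N$ from Section 2.1 as a fixed polynomial in finitely many increments. Dominated convergence of the covariances gives
$$\|Z^{k,n}_t-\Pi_N(B^{k,n})\|_{L^2(\Omega)}\to\|Z^k_t-\Pi_N(B^k)\|_{L^2(\Omega)}=:\epsilon_N ,$$
and the same holds with tildes. By (5.2) and Fatou's lemma, the $L^2(\Omega)$-norm of $\sum_k(\Pi_N(B^k)-\Pi_N(\tilde B^k))$ is at most $4\epsilon_N$. Let $N\to\infty$. ∎

### 5.3. Proof of Theorem 5.1

Shrink the interval so that $f_1$ and $f_2$ are Hölder continuous and bounded away from zero on it. For odd order, replace $(f_2,W^2)$ by $(-f_2,-W^2)$ if necessary, which does not change $X^2$. We may then assume that $f_1=f_2$ on the interval.

Let $J$ be a compact subinterval. Take the coupling of Proposition 5.4, and keep the other noises independent of it and unchanged. Write $\mathbf B=(B^1,\dots,B^d)$, and $\tilde{\mathbf B}$ for the modified vector. Property 3 on $J$, together with property 1 and (2.2) outside $J$, gives $\tilde X=X$.

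*Step 1: $\tilde X^1\ne X^1$ almost surely.* Divide $J$ into $N$ intervals of length $\delta$. By property 2, on one of them, $[s,s+\delta]$, the expected variation of $\tilde B^1-B^2$ is $O(\delta)$. The paths
$$\delta^{\alpha/2-1}\tilde B^1_{s,s+\delta\bullet}\qquad\text{and}\qquad\delta^{\alpha/2-1}B^2_{s,s+\delta\bullet}$$
have the same fixed law, and their expected uniform distance is $O(\delta^{\alpha/2})$. By (2.2) and Lemma B.2,
$$\delta^{-H}\big(\tilde Z^1_{s,s+\delta}-Z^2_{s,s+\delta}\big)\to0\quad\text{in probability as }N\to\infty .$$
On the event $\{\tilde X^1=X^1\}$, integrating $1/f_1$ shows that $\tilde Z^1$ and $Z^1$ have the same increments on $J$. By self-similarity, this event has probability at most $\mathsf P(|Z^1_1-Z^2_1|\le\varepsilon)$ for every $\varepsilon>0$. A non-zero multiple Wiener–Itô integral has a density [Sh], so the probability is zero.

*Step 2: conclusion.* Both $X$ and $X^1$ are Borel functionals of $\mathbf B$. Hence, up to a null set, $\{\Phi(X)=X^1\}=\{\mathbf B\in E\}$ for a Borel set $E$ that does not depend on $J$. Since $\tilde X=X$ and $\tilde X^1\ne X^1$, the events $\{\mathbf B\in E\}$ and $\{\tilde{\mathbf B}\in E\}$ are almost surely disjoint. Thus
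$$2\,\mathsf P(\mathbf B\in E)=\mathsf E\,|\mathbf 1_E(\mathbf B)-\mathbf 1_E(\tilde{\mathbf B})| .$$
By property 1, $\|\mathbf B-\tilde{\mathbf B}\|_\infty$ is at most the sum of the oscillations of the two vectors on $J$. This tends to zero in probability as $|J|\to0$. By Lemma B.2 the right-hand side tends to zero, so $\mathsf P(\mathbf B\in E)=0$. ∎

## Appendix A. Separation when the noises are correlated

Let $\xi=(\xi_1,\dots,\xi_d)$ have a common exponent $\alpha$, with $q\ge2$ and $q\alpha<1$. For a homogeneous polynomial $P$ of degree $q$ on $\mathbb R^d$, put $Z^P_t=\int_0^t{:}P(\xi(s)){:}\,ds$. Sums of HPs built from correlated Wiener processes have this form. Let
$$G_P=\{O\in\mathrm O(d):P\circ O=P\}.$$
The algebraic part of the next proof is in the spirit of [Sc]. A related identification of polynomials from their moments appears in [As2].

**Theorem A.1.** *Let $P$ and $Q$ be homogeneous of degree $q$, and suppose that $\partial_vP\not\equiv0$ for every $v\ne0$. Then $Z^Q$ is almost surely a Borel function of $Z^P$ if and only if $Q$ is $G_P$-invariant.*

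*Proof.* Suppose that $Z^Q=\Phi(Z^P)$ and $O\in G_P$. Since $O\xi$ has the law of $\xi$, we get $Z^{Q\circ O}=\Phi(Z^{P\circ O})=Z^Q$. By (2.1), $Q\circ O=Q$. We prove the converse in two steps.

*Step 1.* Identify $P$ with a symmetric tensor. Let $\Gamma$ be a loopless multigraph with degrees between $1$ and $q$ and with $\sum_l(q-\deg l)=q$. Place a copy of $P$ at each vertex, contract along the edges, and insert $x$ in the $q$ remaining slots. Call the resulting polynomial $P_\Gamma(x)$.

The proof of Theorem 3.1 applies to $Z^P$. Each vertex now carries a Wick monomial instead of a pure power, but the estimates use only that its exponents add up to $q\alpha$. After summing over the monomials, the coefficient of the array $a_{kl}=\alpha e_{kl}$ is $c_\Gamma Z^{P_\Gamma}$. As in Proposition 3.3, it is a Borel function of $Z^P$. It remains to show that the $P_\Gamma$ span the $G_P$-invariant forms of degree $q$.

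*Step 2.* Let $Q$ be invariant. Then $P\circ O\mapsto Q\circ O$ is a well-defined continuous equivariant map on the compact orbit of $P$. Approximate it uniformly by polynomial maps and average these over $\mathrm O(d)$. This shows that $Q$ is a limit of values at $P$ of equivariant polynomial maps. Such values form a finite-dimensional linear space, so $Q$ is one of them.

By the first fundamental theorem for $\mathrm O(d)$ [W], invariant polynomials of tensors are linear combinations of complete contractions. Hence $Q(x)$ is a linear combination of complete contractions of copies of $P$ and $q$ copies of $x$. These may contain loops, isolated vertices, or factors $\langle x,x\rangle$.

To remove them, let $M$ be the matrix obtained by contracting two copies of $P$ over $q-1$ indices. It is positive definite, since $\langle Mv,v\rangle=\|P(v,\cdot,\dots,\cdot)\|^2$. By the Cayley–Hamilton theorem, the identity is a linear combination of $M,M^2,\dots,M^d$. Insert this expression into every contracted pair of indices. Each resulting term is some $P_\Gamma$. ∎

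**Corollary A.2.** *Let $v_1,\dots,v_d$ be a basis of unit vectors, let $Z^j=\int_0^\bullet{:}\langle v_j,\xi\rangle^q{:}\,ds$, and let $X=\sum_j\sigma_jZ^j$ with all $\sigma_j\ne0$.*

1. *If $q\ge3$ and the levels are distinct, then $X$ determines every $Z^j$.*
2. *If $q=d=2$ and $\langle v_1,v_2\rangle\ne0$, then $X$ does not determine $Z^1$, whatever the intensities.*

*Proof.* The polynomial $P=\sum\sigma_j\langle v_j,x\rangle^q$ satisfies the hypothesis of Theorem A.1. Its Hessian determinant is $G_P$-invariant and is a non-zero multiple of $\prod_j\langle v_j,x\rangle^{q-2}$. For $q\ge3$, each element of $G_P$ therefore permutes the forms $\langle v_j,x\rangle$ up to sign. If the levels are distinct, it must fix every term of $P$.

In case 2, $v_1$ is not an eigenvector of the matrix of $P$. The reflection in an eigenline belongs to $G_P$ but does not preserve $\langle v_1,x\rangle^2$. ∎

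## Appendix B. Auxiliary lemmas

**Lemma B.1.** *Let $I\subset\{0,\dots,n-1\}$ be an integer interval, and let $F$ be $\gamma$-Hölder on an interval containing $I/n$. Suppose that $|\sum_{i\in I'}z_i|\le K(\#I')^{1-\gamma}$ for every integer interval $I'\subset I$. Then*
$$\Big|\frac1n\sum_{i\in I}F(i/n)z_i\Big|\lesssim K\|F\|_{C^\gamma}\,n^{-\gamma}\log(2n).$$

*Proof.* Let $n=2^N$. Cut $I$ into consecutive blocks of length $2^k$, the last one possibly shorter. Let $F_k(i)$ be the value of $F(\cdot/n)$ at the first point of the block containing $i$. Then $F_0=F_N+\sum_{k<N}(F_k-F_{k+1})$.

The function $F_k-F_{k+1}$ is constant on each of at most $n2^{-k}$ blocks of length at most $2^k$. It is bounded by $\|F\|_{C^\gamma}(2^k/n)^\gamma$. It therefore contributes at most $K\|F\|_{C^\gamma}n^{-\gamma}$, and so does the constant $F_N$. ∎

**Lemma B.2.** *Let $\zeta_N$ and $\zeta_N'$ be random elements of a Polish space, all with the same law, whose distance tends to zero in probability. Then $\varphi(\zeta_N)-\varphi(\zeta'_N)\to0$ in probability for every real Borel function $\varphi$.*

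*Proof.* The claim is clear for bounded Lipschitz $\varphi$. Every Borel function is a limit of such functions in measure under the common law. The law of the approximation error at $\zeta_N$ or $\zeta_N'$ does not depend on $N$. ∎
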